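# A SHORT PROOF OF THE BORWEIN–PREISS SMOOTH VARIATIONAL PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of the smooth variational principle of Borwein and Preiss, with its original constants, for lower semicontinuous functions bounded below on a Banach space. Each weight in the perturbation is made much larger than the sum of all later weights. One inequality then shows that the centres of the perturbation form a Cauchy minimizing sequence for the perturbed function. We also prove the subderivative assertions of the principle, for norms which are smooth with respect to a bornology or have a power modulus of smoothness.

*Key words and phrases.* Smooth variational principle, minimizing sequences, subderivatives, modulus of smoothness.

## 1. Introduction

Ekeland's principle [6] produces a minimum for a lower semicontinuous function, bounded below, by adding a small multiple of a translate of the norm. Borwein and Preiss [2, Theorem 2.6] showed that one may add instead a small multiple of a convex series $\sum\mu_n\|x-v_n\|^p$ with convergent centres $v_n$. For $p>1$ this perturbation is differentiable whenever the norm is smooth.

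We know of two ways of proving their theorem. Both take $v_n$ to be an approximate minimizer of the function perturbed by the preceding terms, and both depend on comparing successive stages of this construction. The original argument, also presented in [4], uses four interdependent auxiliary constants. It shows that the gap between two monotone sequences contracts, sums a geometric series of steps, and ends with a double limit. The simpler argument of Li and Shi [8], followed in [3, Theorem 2.5.2], [7] and [1], builds a nested sequence of closed sets along with the centres, each centre being confined to the preceding set. It finds the minimizer by Cantor's intersection theorem and proves minimality by chaining the inequalities which define the sets.

In §2 we keep the choice of centres as approximate minimizers, which is due to Borwein and Preiss, and dispense with the comparison of stages. All centres are chosen in one fixed ball. If the weights decrease fast enough, then on this ball the terms after the $n$th are negligible compared with $\mu_n$, *wherever the later centres fall*. Thus $v_n$ already nearly minimizes the final perturbed function, and its own term forces every better point to lie close to it. This is inequality (2.4), from which both convergence and minimality are read off. There are no nested sets or monotone sequences of values, and no estimate is proved by induction.

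The underlying observation, that a penalty localizes approximate minimizers in a way which survives uniformly small changes, also drives the Baire category argument of Deville, Godefroy and Zizler [5] for a different class of perturbations; see also [10]. We use neither a category theorem nor another variational principle.

In §3 we derive the subderivative estimate for smooth norms, and in §4 its Hölder form. Theorems 2.2, 3.3 and 4.3 together give every assertion of [2, Theorem 2.6], and we retain its labels (a)–(e).

## 2. The variational principle

Linear structure plays no part in this section, so we work in a metric space $(X,d)$. In a Banach space $d(x,y)=\|x-y\|$.

**DEFINITION 2.1.** For $p\ge1$, a function belongs to $\Gamma_p$ if it can be written as
$$
\Delta_p(x)=\sum_{n=0}^\infty\mu_n\,d(x,v_n)^p, \tag{2.1}
$$
where the *weights* $\mu_n\ge0$ have sum $1$ and the *centres* $v_n$ converge in $X$.

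**THEOREM 2.2 (BORWEIN–PREISS).** *Let $g:X\to(-\infty,\infty]$ be a lower semicontinuous function on a complete metric space. Let $\varepsilon>0$, $\lambda>0$, $p\ge1$, and let $x_0$ be a point with*

(a) $\quad g(x_0)<\varepsilon+\inf_X g.$

*Then there is $\Delta_p\in\Gamma_p$ whose centres converge to a point $v$ such that*

(b) $\quad g(x)+(\varepsilon/\lambda^p)\Delta_p(x)\ge g(v)+(\varepsilon/\lambda^p)\Delta_p(v)$ *for all $x\in X$,*

(c) $\quad d(x_0,v)<\lambda,$

(d) $\quad g(v)<\varepsilon+\inf_X g,$

*and, in addition, $\Delta_p(v)<\lambda^p$.*

PROOF. By (a), $\inf_X g$ is finite. Replacing $g$ by $(g-\inf_X g)/\varepsilon$ and $d$ by $d/\lambda$, we may assume that $\varepsilon=\lambda=1$ and $\inf_X g=0$, so that $g(x_0)<1$. Fix positive weights with sum $1$ such that
$$
g(x_0)+(1-\mu_0)<\mu_0,\qquad \sum_{k>n}\mu_k\le\frac{\mu_n}{n}\quad(n\ge1). \tag{2.2}
$$
(For instance, take $\mu_n=\tau^n/n!-\tau^{n+1}/(n+1)!$ with $0<2\tau<1-g(x_0)$.)

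Let $B$ be the closed ball of radius $1$ about $v_0:=x_0$. For $n=1,2,\dots$ choose any $v_n\in B$ with
$$
g_n(v_n)\le\inf_B g_n+\frac{\mu_n}{n},\qquad\text{where } g_n:=g+\sum_{k<n}\mu_k\,d(\cdot,v_k)^p. \tag{2.3}
$$
The infimum is finite, as it lies between $0$ and $g_n(x_0)$. Define $\Delta_p$ by (2.1). The function $G:=g+\Delta_p=\sup_n g_n$ is lower semicontinuous.

Since $B$ has diameter at most $2$, (2.2) shows that on $B$ the difference $G-g_n-\mu_nd(\cdot,v_n)^p$, that is, the tail of the series, lies between $0$ and $2^p\mu_n/n$. Hence (2.3) gives, with $C:=1+2^p$,
$$
G(v_n)+\mu_n\,d(x,v_n)^p\le G(x)+\frac{C\mu_n}{n}\qquad(x\in B,\ n\ge1). \tag{2.4}
$$

Given two indices $m,n\ge1$, name them so that $G(v_m)\le G(v_n)$. Both values are finite, so (2.4) with $x=v_m$ yields $d(v_m,v_n)^p\le C/n\le C/\min\{m,n\}$. Thus $v_n$ converges to some $v\in B$. By lower semicontinuity and (2.4),
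$$
G(v)\le\liminf_{n\to\infty}G(v_n)\le G(x)\qquad(x\in B).
$$
In particular, by (2.2),
$$
G(v)\le G(x_0)\le g(x_0)+(1-\mu_0)<\mu_0 .
$$
But $G(x)\ge\mu_0$ whenever $d(x,x_0)\ge1$, so (b) and (c) hold. Finally, $g(v)$ and $\Delta_p(v)$ are nonnegative with sum $G(v)<1$, which gives (d) and $\Delta_p(v)<1$. $\square$

**REMARK 2.3.** (a) The minimum is strong, as in the refinement of Loewen and Wang [9]. Indeed, if $G(x_j)\to G(v)$, then eventually $x_j\in B$. Since $G(v_n)\ge G(v)$, (2.4) gives $\limsup_j d(x_j,v_n)^p\le C/n$ for every $n\ge1$, and so $x_j\to v$.

(b) Any positive weights with sum $1$ may be prescribed. Group them into consecutive finite blocks, each so long that the block sums satisfy (2.2), and repeat the centre $v_n$ throughout the $n$th block. Freedom in the choice of weights was first observed in [8]. The theorems of [7, 8] extend that of [2] in other directions too, such as nonsummable weights and gauge-type functions, which we do not pursue.

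## 3. Subderivatives at the minimizer

From now on $X$ is a Banach space and $B^*$ is the closed unit ball of $X^*$.

**DEFINITION 3.1.** Let $\#$ be a *bornology*, that is, a nonempty family of bounded subsets of $X$.

(a) A function is *$\#$-differentiable* at $x$ if it is Gâteaux differentiable there and its difference quotients converge uniformly for directions in each member of $\#$. The norm is *$\#$-smooth* if it is $\#$-differentiable at every $x\ne0$. We then write $f_x$ for its derivative.

(b) If $g(v)$ is finite, $\partial^\#g(v)$ consists of those $\phi\in X^*$ such that, for each $S\in\#$,
$$
\liminf_{t\downarrow0}\ \inf_{h\in S}\left[\frac{g(v+th)-g(v)}{t}-\phi(h)\right]\ge0 .
$$

We need to differentiate (2.1) term by term. This is routine (compare [2, Proposition 2.4(b)]), and we include the details.

**PROPOSITION 3.2.** *If the norm is $\#$-smooth and $p>1$, then every $\Delta_p\in\Gamma_p$ is $\#$-differentiable at each point $x$, and*
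$$
\|\nabla\Delta_p(x)\|\le p\,\Delta_p(x)^{1-1/p}. \tag{3.1}
$$

PROOF. The function $\|\cdot\|^p$ has $\#$-derivative $J(y):=p\|y\|^{p-1}f_y$ at $y\ne0$, by the chain rule, and $J(0):=0$ at the origin, since $p>1$. Let $S$ be a singleton or a member of $\#$, and put
$$
r_n(t):=\sup_{h\in S}\left|\frac{\|x-v_n+th\|^p-\|x-v_n\|^p}{t}-J(x-v_n)(h)\right|.
$$
Each $r_n(t)$ tends to $0$ with $t$. These numbers are bounded uniformly in $n$ and $|t|\le1$, because the centres are bounded and $\|\cdot\|^p$ is Lipschitz on bounded sets. By dominated convergence $\sum\mu_nr_n(t)\to0$. So $\Delta_p$ has the $\#$-derivative $\sum\mu_nJ(x-v_n)$ at $x$. Its norm is at most $p\sum\mu_n\|x-v_n\|^{p-1}$, and Jensen's inequality gives (3.1). $\square$

**THEOREM 3.3.** *In Theorem 2.2, suppose that $X$ is a Banach space with a $\#$-smooth norm and that $p>1$. Then $v$ also satisfies*

(e) $\quad 0\in\partial^\#g(v)+p(\varepsilon/\lambda)B^*.$

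PROOF. By (b) and Proposition 3.2, $\phi:=-(\varepsilon/\lambda^p)\nabla\Delta_p(v)$ lies in $\partial^\#g(v)$. Since $\Delta_p(v)<\lambda^p$, (3.1) gives $\|\phi\|\le p\varepsilon/\lambda$. $\square$

## 4. Hölder subderivatives

Let $0<s\le1$ and $q:=1+s$.

**DEFINITION 4.1.** (a) The norm has a *$q$-power modulus of smoothness* if, for some constant $K$,
$$
\|x+h\|+\|x-h\|\le2+K\|h\|^q\qquad(\|x\|=1,\ h\in X). \tag{4.1}
$$

(b) If $g(v)$ is finite, $\partial^{s\text{-HS}}g(v)$ consists of those $\phi\in X^*$ for which there is a constant $M$ such that $g(v+h)-g(v)\ge\phi(h)-M\|h\|^q$ for all $h$ near $0$.

The next estimate is well known for a single power of the norm; see, for example, [11].

**PROPOSITION 4.2.** *If (4.1) holds, then the norm is Fréchet differentiable away from $0$, and every $Q\in\Gamma_q$ satisfies*
$$
Q(x+h)\le Q(x)+\nabla Q(x)(h)+(1+qK)\|h\|^q\qquad(x,h\in X). \tag{4.2}
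$$

PROOF. Let $\|x\|=1$, choose $f\in B^*$ with $f(x)=1$, and put $a:=\|x+h\|-1$. Since $\|x\pm h\|\ge1\pm f(h)$, (4.1) gives
$$
f(h)\le a\le f(h)+K\|h\|^q .
$$
Thus $f=f_x$ is a Fréchet derivative. Integrating the inequality $|t^s-1|\le|t-1|^s$ between $1$ and $1+a$ shows that $(1+a)^q\le1+qa+|a|^q$. As $|a|\le\|h\|$,
$$
\|x+h\|^q\le1+qf_x(h)+(1+qK)\|h\|^q .
$$
By homogeneity (4.2) holds for $Q=\|\cdot\|^q$ at every $x\ne0$, and it is trivial at $x=0$. Now translate and sum, using the formula for the derivative found in the proof of Proposition 3.2. $\square$

When $p=q$, the Hölder form of (e) follows at once from (b), (3.1) and (4.2). This is the exponent treated in the discussion preceding [2, Definition 2.5]. For $p<q$ the terms of $\Delta_p$ satisfy no estimate like (4.2) at their centres, so something more is needed. We cover all exponents together by splitting the variable in two, as in an infimal convolution.

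**THEOREM 4.3.** *In Theorem 2.2, suppose that $X$ is a Banach space whose norm has a $(1+s)$-power modulus of smoothness. Then, for any $p\ge1$, one can choose $\Delta_p$ and $v$ so that (b), (c) and (d) hold and*
$$
0\in\partial^{s\text{-HS}}g(v)+p(\varepsilon/\lambda)B^* .
$$

PROOF. Rescale as before so that $\varepsilon=\lambda=1$ and $\inf_Xg=0$. This preserves (4.1). Choose $\eta$ with $g(x_0)<\eta<1$, and $L>0$ with $\eta^{1/p}+L^{-1/q}<1$. Put $r:=\max\{p,q\}$ and define $d$ on $X\times X$ by
$$
d\big((x,y),(x',y')\big)^r:=\|x-x'\|^p+L\|y-y'\|^q .
$$
This is the $\ell_r$-sum of the metrics $\|x-x'\|^{p/r}$ and $L^{1/r}\|y-y'\|^{q/r}$, so it is a complete metric for the product topology.

Apply Theorem 2.2 to $(x,y)\mapsto g(x+y)$ at the point $(x_0,0)$, with $\eta$, $\eta^{1/r}$, $r$ in place of $\varepsilon$, $\lambda$, $p$. We obtain $P\in\Gamma_p$, $Q\in\Gamma_q$ and a minimizer $(\bar x,\bar y)$ of
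$$
g(x+y)+P(x)+LQ(y), \tag{4.3}
$$
such that
$$
\|\bar x-x_0\|^p+L\|\bar y\|^q<\eta,\qquad g(\bar x+\bar y)<\eta,\qquad P(\bar x)<\eta .
$$
Set $v:=\bar x+\bar y$ and $\Delta_p:=P(\cdot-\bar y)\in\Gamma_p$. Then (d) holds, and so does (c), by the choice of $L$. Fixing $y=\bar y$ in (4.3) gives (b).

Fixing $x=\bar x$ instead, and writing $\phi:=-L\nabla Q(\bar y)$, we obtain from (4.2)
$$
g(v+h)-g(v)\ge-L\,[Q(\bar y+h)-Q(\bar y)]\ge\phi(h)-L(1+qK)\|h\|^q .
$$
Hence $\phi\in\partial^{s\text{-HS}}g(v)$.

Finally, fixing $x+y=v$ shows that $h\mapsto P(\bar x+h)+LQ(\bar y-h)$ is least at $h=0$. If $p>1$, it follows that $\phi=-\nabla P(\bar x)$, and $\|\phi\|\le p$ by (3.1). If $p=1$, then $P$ is $1$-Lipschitz, so $LQ(\bar y-h)-LQ(\bar y)\ge-\|h\|$ for all $h$, and $\|\phi\|\le1$. $\square$
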